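\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defin}{Definition}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{On Functions of Positive Isotropic Nearest-Neighbor Markov Random Fields on $\Z^d$, $d\ge2$:\\ Order One, Two, or Infinity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when a coordinate-wise function of a Markov random field on $\Z^d$, $d\ge2$, is again Markov. We assume a finite alphabet, the same function at every site, and positive nearest-neighbor potentials that are homogeneous and isotropic. Temperature and phase are arbitrary. The entropy condition that Geiger and Al-Bashabsheh proved sufficient turns out to be necessary, and it amounts to finitely many identities in the potentials. Moreover, if the transformed field is Markov of any finite order, then it is Markov of order two, which is again decided by a local condition. For positive definite edge potentials, only projections of product models have finite order. The proofs rest on a unique continuation property, which also gives a local criterion for reflection-symmetric functions of disjoint blocks. Without isotropy, every order occurs and lumpability on $\Z^2$ is undecidable, even for potentials arbitrarily close to constant.
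\end{abstract}

\section{Introduction}

The question whether a function of a Markov chain is Markov, known as \emph{lumpability}, goes back to Burke and Rosenblatt~\cite{BR}. For finite alphabets it can be answered by linear algebra~\cite{KS,GL}. Geiger and Al-Bashabsheh~\cite{GA} posed the same question for a Markov random field (MRF) $X$ and its coordinate-wise image $Y$. They proved that $Y$ is an MRF on the same graph if, at every vertex $v$ with neighborhood $\cN_v$,
\begin{equation}\label{eq:GA}
H(Y_v|Y_{\cN_v})=H(Y_v|X_{\cN_v}),
\end{equation}
and they observed that this condition is not necessary in general.

Necessary conditions are harder to obtain. The probability of a configuration of $Y$ is a partition function over all its preimages. Distant sites interact through every path of hidden variables between them, and these contributions may cancel. We will see that on $\Z^2$ no algorithm can recognize such cancellations in general.

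In this work, we solve the problem for the standard class of lattice models: positive nearest-neighbor MRFs on $\Z^d$, $d\ge2$, with one site potential, one symmetric edge potential, and one function applied at all sites. For this class we prove the following.
\begin{itemize}
\item $Y$ is an MRF on $\Z^d$ if and only if (iff) \eqref{eq:GA} holds. This equivalence is false on $\Z$.
\item The least Markov order of $Y$ is one, two, or infinity. A computation within distance two of a single site tells which.
\end{itemize}
Both statements hold for every Gibbs measure of the model, also at critical points and when phases coexist.

The motivation in~\cite{GA} is inference on quantized, subsampled, or clustered images, which is simplified if the transformed image has a local model. Our results say when such a model is exact. For instance, no non-trivial quantization of a discrete Gaussian image model is Markov of any order.

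Section~\ref{sec:notation} fixes notation, Section~\ref{sec:problem} states the problems with two examples, and Section~\ref{sec:previous} reviews earlier work. Section~\ref{sec:main} contains the characterizations, their consequences, and a version for functions of blocks. Section~\ref{sec:asym} treats fields that are not isotropic. Proofs are collected in Section~\ref{sec:proofs}.

\section{Notation and Preliminaries}\label{sec:notation}

Let $\cG=(\cV,E)$ be a locally finite graph and $\cX$ a finite alphabet. For $S\subseteq\cV$, we write $x_S:=(x_v,\ v\in S)$, and $\partial S$ for the set of vertices outside $S$ with a neighbor in $S$. We abbreviate $x_{\setminus v}:=x_{\cV\setminus\{v\}}$. \emph{Isotropic potentials} are a function $\lambda\colon\cX\to(0,\infty)$ and a symmetric matrix $W\colon\cX^2\to(0,\infty)$.

\begin{defin}\label{def:field}
$X=(X_v,\ v\in\cV)$ is a \emph{$(\lambda,W)$-field} on $\cG$ if, for every finite $S$, the conditional distribution of $X_S$ given $X_{\cV\setminus S}$ is
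\begin{equation}\label{eq:spec}
p_S(x_S|x_{\partial S})\propto\prod_{v\in S}\lambda(x_v)\prod_{\substack{\{v,w\}\in E\\ \{v,w\}\cap S\ne\emptyset}}W(x_v,x_w).
\end{equation}
\end{defin}

On $\Z^d$ with nearest-neighbor edges there may be many such fields, and they need not be stationary, i.e., translation invariant~\cite{Georgii}. We identify a field with its law $\nu$ and write $\nu(F)$ for expectations. A function of the configuration is \emph{local} if it depends on finitely many sites, and \emph{supported in} $K$ if it depends only on sites in $K$. Every finite pattern has positive probability. Hence, local functions that agree almost surely agree everywhere.

Unless stated otherwise, $g\colon\cX\to\cY$ is surjective and $Y_v:=g(X_v)$. We call $g^{-1}(a)$ the \emph{fiber} of $a\in\cY$. The function $g$ is \emph{non-trivial} if it is neither injective nor constant.

\begin{defin}
$Y$ has \emph{order} $k\ge1$ if, for every $v$, the conditional distribution of $Y_v$ given $Y_{\setminus v}$ depends almost surely only on the sites within graph distance $k$ of $v$.
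\end{defin}

Order $k$ implies order $k+1$, and order one means that $Y$ is an MRF on $\cG$. We do not require the conditional distributions of $Y$ to be the same at all sites.

In $\Z^d$, let $e_1,\dots,e_d$ be the unit vectors, $\cN:=\{\pm e_i\}$, $B_k:=\{v:\|v\|_1\le k\}$, and $\Lambda_k:=\{-k,\dots,k\}^d$. We put $A^\circ:=A\setminus\{0\}$. A \emph{root} is a vector $\pm e_i$ or $\pm e_i\pm e_j$ with $i\neq j$. For a root $\alpha$ and $n\in\Z$, the reflection
\begin{equation}\label{eq:theta}
\theta_{\alpha,n}(v):=v+2(n-\alpha\cdot v)\,\alpha/(\alpha\cdot\alpha)
\end{equation}
is an automorphism of $\Z^d$. No edge jumps over its mirror $\{\alpha\cdot v=n\}$, because $\alpha\cdot v$ changes by at most one along an edge. A reflection acts on functions by $\theta F(x):=F((x_{\theta v})_v)$.

\section{Problem Statement and Motivating Examples}\label{sec:problem}

Let $X$ be a $(\lambda,W)$-field on $\Z^d$. The first problem is the lattice version of \cite[Problem~1]{GA}. The second asks what is gained by allowing larger neighborhoods.

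\begin{problem}[Lumpability]
Characterize the potentials and functions for which $Y$ has order one.
\end{problem}

\begin{problem}[Higher-Order Lumpability]
Characterize those for which $Y$ has some finite order.
\end{problem}

For $a\in\cY$ and $x_1,\dots,x_{2d}\in\cX$, define
\begin{equation}\label{eq:M}
M_a(x_1,\dots,x_{2d}):=\sum_{x\in g^{-1}(a)}\lambda(x)\prod_{j=1}^{2d}W(x,x_j).
\end{equation}
Then $\Prob(Y_0=a|X_\cN)\propto M_a(X_\cN)$. Thus, \eqref{eq:GA} holds iff all ratios $M_a/M_b$ depend on their arguments only via $g(x_1),\dots,g(x_{2d})$.

\begin{example}[Parity of a Clock]\label{ex:clock}
Let $\cX=\Z/2r\Z$ with $r\ge2$, let $g$ be the parity, $\lambda\equiv1$, and
\[
W(x,x')=1+t\cos(\pi(x-x')/r),\qquad 0<t<1.
\]
We claim that \eqref{eq:GA} holds iff $r>2d$. The product in~\eqref{eq:M} is a trigonometric polynomial of degree $2d$ in $\pi x/r$, and $M_0-M_1$ is $2r$ times the sum of its Fourier coefficients at odd multiples of $r$. If $r>2d$, then $M_0=M_1$. If $r\le2d$, then $M_0>M_1$ at $(0,\dots,0)$, since all coefficients of $(1+t\cos\phi)^{2d}$ up to degree $2d$ are positive. But every row of $W$ has sum $r$ over each fiber, so $M_0-M_1$ sums to zero over the tuples of even states. Hence $M_0/M_1$ is not constant on these tuples.
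\end{example}

\begin{example}[Lumpable without the Entropy Condition]\label{ex:line}
Take $r=2$ and $d=1$ above, so that \eqref{eq:GA} fails. Here $X$ is the stationary Markov chain with transition matrix $W/4$. From every state, both parities are equally likely, so $Y$ is i.i.d. Placing independent copies of $X$ on the rows of $\Z^2$ gives a planar example. Its horizontal and vertical potentials are both symmetric, but they differ.
\end{example}

A converse to~\eqref{eq:GA} must therefore use both $d\ge2$ and the symmetry between different axes.

\section{Previous Work}\label{sec:previous}

The closest work is~\cite{GA}, which gives two sufficient conditions on finite graphs: condition~\eqref{eq:GA} and a condition on clique potentials. Graphs for subfields of an MRF were studied in~\cite{PH,Yeung}. As explained in~\cite{GA}, those results do not decide lumpability for a given distribution and a given function.

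For stationary reversible chains, Burke and Rosenblatt~\cite{BR} proved that $Y$ is Markov only if the probability of jumping into a fiber is constant on each fiber. Our Lemma~\ref{lem:fold} is a spatial form of their use of reversibility. Gurvits and Ledoux~\cite{GL} treated higher orders by linear algebra. Geiger and Temmel~\cite{GT} characterized, by an equality of conditional entropies, the chains whose image is $k$-th order Markov for all initial distributions. Conditions~\eqref{eq:two} and~\eqref{eq:block} below are modeled on theirs.

In statistical mechanics, the main question has been whether $Y$ is Gibbsian at all; see van Enter, Fern\'andez, and Sokal~\cite{EFS}. They showed that the renormalized interaction does not depend on the choice of stationary phase, and our Lemma~\ref{lem:avg} uses the same comparison of surface with volume. B\'alint~\cite[Th.~2.7]{Balint} used the random-cluster representation to rule out every finite order for divide-and-color models other than the Potts model. These include lumpings of the symmetric ferromagnetic Potts measure.

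Our main tool is reflection positivity~\cite{FILS,Biskup}; see~\cite{BCD} for an instance with diagonal mirrors. Proposition~\ref{prop:uc} is a lattice relative of the Reeh--Schlieder theorem of quantum field theory, whose Euclidean form is studied in~\cite{HJJ}. Our undecidability result relies on a theorem of Kari~\cite{Kari}. Tilings were used for a similar purpose for tensor networks in~\cite{Scarpa}.

\section{Necessary and Sufficient Conditions for MRF Lumpability}\label{sec:main}

\begin{thm}\label{thm:one}
Let $X$ be any $(\lambda,W)$-field on $\Z^d$, $d\ge2$. The following are equivalent.
\begin{enumerate}
\item[(a)] $Y$ has order one.
\item[(b)] $H(Y_0|Y_\cN)=H(Y_0|X_\cN)$.
\item[(c)] There are isotropic potentials $(u,U)$ on $\cY$ such that, for all $x_1,\dots,x_{2d}\in\cX$, the quotient
\begin{equation}\label{eq:moment}
\frac{M_a(x_1,\dots,x_{2d})}{u(a)\prod_{j=1}^{2d}U(a,g(x_j))}
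\end{equation}
does not depend on $a\in\cY$.
\end{enumerate}
\end{thm}

\begin{thm}\label{thm:two}
Let $X$ be any $(\lambda,W)$-field on $\Z^d$, $d\ge2$. The following are equivalent.
\begin{enumerate}
\item[(a)] $Y$ has some finite order.
\item[(b)] $Y$ has order two.
\item[(c)] We have
\begin{equation}\label{eq:two}
H(Y_0|Y_\cN,Y_{\partial B_1})=H(Y_0|Y_\cN,X_{\partial B_1}).
\end{equation}
\end{enumerate}
\end{thm}

Each entropy condition says that a conditional distribution computed from~\eqref{eq:spec} depends on the boundary values only via $g$. Both can thus be checked without knowing the law of $X$, and the least order of $Y$ is the same for all $(\lambda,W)$-fields. For $d\ge2$, the parity in Example~\ref{ex:clock} is an MRF iff $r>2d$.

\begin{example}[Order Exactly Two]
Let $\cX=\{1,2,3\}$, $g(1)=g(2)=a$, $g(3)=b$, and $\lambda\equiv1$. Put $W(x,x')=\varphi(x,g(x'))\varphi(x',g(x))$, where $\varphi(2,b)=2$ and $\varphi=1$ otherwise. Given $Y_\cN$, the factors that depend on $X_{\partial B_1}$ other than via $g$ are constants, so \eqref{eq:two} holds. However, $M_a/M_b$ equals $2$ at $(1,\dots,1)$ and $2^{1-2d}$ at $(2,\dots,2)$. By Theorem~\ref{thm:one}, $Y$ does not have order one.
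\end{example}

The same criterion decides lumpability on even tori, which belong to the finite setting of~\cite{GA}.

\begin{prop}\label{prop:torus}
Let $X$ be the $(\lambda,W)$-field on $(\Z/2N\Z)^d$, where $d\ge1$ and $N\ge2$. Then $Y$ has order one iff \eqref{eq:GA} holds, and iff Theorem~\ref{thm:one}(c) holds.
\end{prop}

We next make Theorem~\ref{thm:two} explicit. Let $W_{ab}$ be the submatrix of $W$ with rows in $g^{-1}(a)$ and columns in $g^{-1}(b)$. We say that $g$ is a \emph{projection of a product} if there are a map $h\colon\cX\to\cZ$ for which $(g,h)\colon\cX\to\cY\times\cZ$ is bijective, isotropic potentials $(u,U)$ on $\cY$ and $(u',U')$ on $\cZ$, and a function $\kappa>0$ such that
\begin{subequations}\label{eq:product}
\begin{align}
\frac{W(x,x')}{\kappa(x)\kappa(x')}&=U(g(x),g(x'))\,U'(h(x),h(x')),\label{eq:productW}\\
\lambda(x)\kappa(x)^{2d}&=u(g(x))\,u'(h(x)).\label{eq:productl}
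\end{align}
\end{subequations}
In this case, \eqref{eq:spec} describes two layers that do not interact, and $g$ discards one of them.

\begin{cor}\label{cor:rigid}
Let $X$ be any $(\lambda,W)$-field on $\Z^d$, $d\ge2$.
\begin{enumerate}
\item[(a)] If $Y$ has finite order, then all $W_{ab}$ have the same rank.
\item[(b)] Suppose that every $W_{aa}$ is invertible, as is the case if $W$ is positive definite. Then $Y$ has finite order iff it has order one, and iff $g$ is a projection of a product.
\end{enumerate}
\end{cor}

In the next three examples, $d\ge2$, and both $\lambda$ and the phase are arbitrary.

\begin{example}[Merging Labels]
Let $W(x,x')=\exp(\beta\,\ind[x=x'])$ with $\beta\ne0$, where $\ind$ is the indicator function. For $a\ne b$, $W_{ab}$ has rank one, while $W_{aa}$ has larger rank if the fiber of $a$ is not a singleton. Thus, no non-trivial $g$ gives finite order (cf.~\cite{Balint}).
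\end{example}

\begin{example}[Quantization]
Let $\cX\subset\mathbb{R}$ and $W(x,x')=\exp(-\beta(x-x')^2)$ with $\beta>0$. This matrix is positive definite, and
\[
\frac{W(x_1,x_3)W(x_2,x_4)}{W(x_1,x_4)W(x_2,x_3)}=\mathrm{e}^{2\beta(x_1-x_2)(x_3-x_4)}.
\]
Under~\eqref{eq:productW}, the left-hand side equals one whenever $g(x_1)=g(x_2)$ and $h(x_3)=h(x_4)$. So $g$ or $h$ is injective, and no non-trivial $g$ gives finite order.
\end{example}

\begin{example}[Noisy Observations]
Let $W$ be invertible, and let $Y$ be the output of a memoryless channel $Q(a|x)>0$ with input $X$. The pair $(X,Y)$ is a field with site potential $\lambda(x)Q(a|x)$. For the projection onto $Y$, all submatrices equal $W$. If $Y$ has finite order, then it has order one, so the tensors $\sum_x\lambda(x)Q(a|x)W(x,\cdot)^{\otimes2d}$ are proportional to each other. The rows of $W$ being linearly independent, $Q(a|x)$ does not depend on $x$. Hence, an informative observation is never Markov of finite order.
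\end{example}

The main step towards Theorems~\ref{thm:one} and~\ref{thm:two} is to pass from independence at large distances to an identity on a finite set. It is the following unique continuation property. For $m\ge1$, let
\[
K_m:=\{v\in\Z^d: v_i\ge m\text{ for some }i\},
\]
which is the complement of an infinite orthant.

\begin{prop}\label{prop:uc}
Let $d\ge2$ and let $F$ be supported in $\Lambda_R$. Suppose that, for some stationary $(\lambda,W)$-field $\nu$ and some $m$, we have $\nu(FG)=0$ for all local $G$ supported in $K_m$. Then $F$ has mean zero under $p_{\Lambda_R}(\cdot|\xi)$ for every boundary condition $\xi$.
\end{prop}

This property also applies to functions of blocks. Fix integers $\rho\ge0$ and $s>2\rho$. Let $f\colon\cX^{\Lambda_\rho}\to\cY$ be surjective and invariant under each reflection $w_i\mapsto-w_i$ of $\Lambda_\rho$. Subsampling, majority votes, medians, and block averages are examples.

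\begin{thm}\label{thm:block}
Let $X$ be any $(\lambda,W)$-field on $\Z^d$, $d\ge2$, and let $Y_v:=f((X_{sv+w})_{w\in\Lambda_\rho})$ with $f$ as above. Let $k\ge1$ and $R:=sk+\rho$. The conditional distribution of $Y_v$ given $Y_{\setminus v}$ depends only on $Y_{v+\Lambda_k^\circ}$ for every $v$ iff
\begin{equation}\label{eq:block}
H(Y_0|Y_{\Lambda_k^\circ})=H(Y_0|Y_{\Lambda_k^\circ},X_{\partial\Lambda_R}).
\end{equation}
\end{thm}

For each $k$, this is again a finite condition on $(\lambda,W,f)$. We make no claim that the order of a block function is bounded as in Theorem~\ref{thm:two}.

\section{Lumpings without Isotropy}\label{sec:asym}

We now give the edge $\{v,v+e_i\}$ of $\Z^2$ the potential $W_i(x_v,x_{v+e_i})$ in~\eqref{eq:spec}, where $W_1$ and $W_2$ need not be equal or symmetric. Fix a rational $\varepsilon\in(0,1/20]$. We call a model \emph{$\varepsilon$-weak} if $\lambda$, $W_1$, and $W_2$ take values in $\{1-\varepsilon,1,1+\varepsilon\}$. Changing one neighbor then changes each single-site conditional probability by a factor of at most $(21/19)^2<5/4$. So the field is unique by Dobrushin's criterion~\cite[Ch.~8]{Georgii}.

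\begin{thm}\label{thm:undec}
For every $k\ge1$, there are an $\varepsilon$-weak model on $\Z^2$ and a function $g$ such that $Y$ has order $k+1$ but not order $k$. Moreover, no algorithm decides, given a finite alphabet, an $\varepsilon$-weak model, and $g$, whether $Y$ has order one.
\end{thm}

Positivity, homogeneity, and high temperature together are thus not enough for any computable characterization.

\section{Proofs}\label{sec:proofs}

Section~\ref{sec:pf12} uses Theorem~\ref{thm:block}, which is proved independently in Sections~\ref{sec:pfuc} and~\ref{sec:pfblock}.

\subsection{Proof of Theorems~\ref{thm:one} and~\ref{thm:two}}\label{sec:pf12}

Consider a $(\lambda,W)$-field on any graph, a vertex $o$, and a finite set $S\ni o$. Put
\[
q_S(a|x):=\Prob\big(Y_o=a\,\big|\,Y_{S\setminus\{o\}}=g(x_{S\setminus\{o\}}),X_{\partial S}=x_{\partial S}\big),
\]
which is determined by~\eqref{eq:spec}. We say that $S$ \emph{screens} if $q_S(a|x)=\gamma(a|g(x))$ for some function $\gamma$. Then $\gamma$ depends only on the sites in $(S\cup\partial S)\setminus\{o\}$, and
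\begin{equation}\label{eq:screen}
\Prob(Y_o=a|Y_{\setminus o},X_{\cV\setminus S})=\gamma(a|Y).
\end{equation}
By the tower property, $\gamma(a|Y)=\Prob(Y_o=a|Y_{\setminus o})$, and every finite superset of $S$ screens. In particular, $\gamma$ is the same for all screening sets.

A \emph{reflection} of the graph is an involutive automorphism $\theta$ together with a partition $\cV=\cV_-\cup\cV_0\cup\cV_+$, such that $\theta$ fixes $\cV_0$ pointwise and exchanges $\cV_-$ with $\cV_+$, and no edge joins $\cV_-$ to $\cV_+$.

\begin{lem}[Folding]\label{lem:fold}
Let $\theta$ be a reflection with $o\in\cV_-$. If $S$ screens and $\gamma$ does not depend on the site $\theta o$, then $S':=(S\cup\theta S)\cap\cV_-$ screens.
\end{lem}

\begin{IEEEproof}
Fix $a$ and a configuration $x$. Let $\hat x$ be the $\theta$-invariant configuration that equals $x$ on $\cV_-\cup\cV_0$. Put $D:=S\cup\theta S$ and $D_0:=D\cap\cV_0$. Let $P$ be the law of $X_D$ given $X_{\partial D}=\hat x_{\partial D}$ and $Y_v=g(\hat x_v)$ for $v\in D\setminus\{o,\theta o\}$.

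We have $S\cup\partial S\subseteq D\cup\partial D$ and $\partial D\cap S=\emptyset$. Since $\gamma$ ignores $\theta o$, \eqref{eq:screen} gives
\[
P(Y_o=a|Y_{\theta o})=\gamma(a|g(\hat x)).
\]
So the events $\{Y_o=a\}$ and $\{Y_{\theta o}=a\}$ are independent under $P$. On the other hand, given $X_{D_0}$, the configurations on $S'$ and $\theta S'$ are independent under $P$, and their laws are mirror images. The covariance of the two events is therefore the variance of $P(Y_o=a|X_{D_0})$. This conditional probability is thus constant and equal to $\gamma(a|g(\hat x))$.

The value $X_{D_0}=x_{D_0}$ has positive probability under $P$, and with it $X$ agrees with $x$ on $\partial S'$. Hence $q_{S'}(a|x)=\gamma(a|g(\hat x))$, which is a function of $g(x)$.
\end{IEEEproof}

Now let the graph be $\Z^d$ and $o=0$. Theorem~\ref{thm:one}(b) says that $\{0\}$ screens, and Theorem~\ref{thm:two}(c) says that $B_1$ screens. These properties depend only on $(\lambda,W,g)$, so they carry over to every vertex. By~\eqref{eq:screen}, they imply order one and order two, respectively.

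Conversely, let $Y$ have order $k$. By Theorem~\ref{thm:block} with $s=1$ and $\rho=0$, the box $\Lambda_k$ screens. Let $S$ be a screening set of least cardinality. Fix a root $\alpha$, put $n:=\max_{v\in S}\alpha\cdot v$, and suppose $n\ge1$. Consider $\theta:=\theta_{\alpha,n}$ with $\cV_-:=\{\alpha\cdot v<n\}$. Then $(S\cup\theta S)\cap\cV_-=S\cap\cV_-$ is a proper subset of $S$. By Lemma~\ref{lem:fold} and minimality, $\gamma$ must depend on the site $\theta0$.

Now $\alpha\cdot\theta0=2n$, whereas $\alpha\cdot v\le n+1$ on $S\cup\partial S$. Hence $n=1$. As $\alpha$ was arbitrary,
\[
S\subseteq\{v:\alpha\cdot v\le1\text{ for all roots }\alpha\}=B_1 .
\]
So $B_1$ screens, which proves Theorem~\ref{thm:two}. If $Y$ has order one, then $\gamma$ depends only on $\cN$, where $\alpha\cdot v\le1$. This excludes $n=1$ as well, so $S=\{0\}$. Thus, (a) and (b) of Theorem~\ref{thm:one} are equivalent.

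Clearly, (c) implies (b). Assume (b), and consider the $(\lambda,W)$-field on the complete bipartite graph with $2d$ vertices on each side. Every vertex has degree $2d$, so every singleton screens. The image of the field is therefore a positive MRF with single-site conditional distribution $\gamma$. The graph has no triangles, so by the Hammersley--Clifford theorem~\cite[Lemma~2]{GA} the logarithm of its probability mass function is a sum of vertex and edge terms. This logarithm is invariant under the automorphism group, which is transitive on directed edges. Averaging over the group makes all vertex terms equal, and all edge terms equal and symmetric. Thus $\gamma(a|y)\propto u(a)\prod_jU(a,y_j)$ for some isotropic $(u,U)$, which is (c).\qed

\subsection{Proof of Proposition~\ref{prop:torus}}

The last paragraph is valid for all $d\ge1$. So it remains to show that $\{0\}$ screens if $Y$ has order one. For $n\not\equiv0\pmod N$, the map $v_i\mapsto2n-v_i$ is a reflection of the torus with $\cV_0=\{v_i\in\{n,n+N\}\}$. It sends $0$ to the non-neighbor $2ne_i$, so Lemma~\ref{lem:fold} applies to it.

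The whole torus screens. Suppose that $\{v_1=\dots=v_{i-1}=0\}$ screens. Folding at $n=1$ restricts $v_i$ to $\{2-N,\dots,0\}$. Folding at $n=2-N,\dots,-1$ in turn removes the layers $v_i=n$. Thus $\{v_1=\dots=v_i=0\}$ screens, and we conclude by induction on $i$.\qed

\subsection{Proof of Corollary~\ref{cor:rigid}}

Let $Y$ have finite order, so that $B_1$ screens. Fix $z\in\cX$, and consider boundary conditions $\xi$ on $\partial B_1$ that equal $z$ except at the sites $2w$, $w\in\cN$. Put $\delta(x):=\lambda(x)W(x,z)^{2d-2}$. The unnormalized weight of the event $\{Y_0=a,\ Y_w=b_w\text{ for }w\in\cN\}$ is
\begin{equation}\label{eq:Za}
Z_a=\sum_{x_\cN:\,g(x_w)=b_w}M_a(x_\cN)\prod_{w\in\cN}\delta(x_w)W(x_w,\xi_{2w}).
\end{equation}
Fix the $b_w$ and let each $\xi_{2w}$ range within one fiber. By screening, the resulting functions $Z_a$, $a\in\cY$, are positive multiples of each other.

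(a) Take all $b_w=b$, let $\xi_{2e_1}$ and $\xi_{-2e_1}$ range over the fiber of $c$, and fix the other $\xi_{2w}$. As a matrix in the two free variables,
\[
Z_a=A_aD_aA_a^{\mathsf T},\qquad A_a:=W_{cb}\,\mathrm{diag}(\delta)\,W_{ba},
\]
where $D_a$ is a positive diagonal matrix. So $\rank A_a=\rank Z_a$ does not depend on $a$, and
\[
\rank W_{bc}=\rank A_c=\rank A_a\le\rank W_{ba}
\]
for all $a,b,c$. Hence $\rank W_{ba}$ does not depend on $a$. By transposition, it does not depend on $b$ either.

(b) Let $\xi_{2w}$ range over the fiber of $b_w$. Then \eqref{eq:Za} applies an invertible linear map, the same for all $a$, to the restriction of $M_a$ to $\prod_wg^{-1}(b_w)$. These restrictions are therefore proportional to each other. So $\{0\}$ screens, and Theorem~\ref{thm:one}(c) holds for some $(u,U)$.

Define vectors $r_x\in\mathbb{R}^\cX$ by
\[
r_x(x'):=\frac{W(x,x')}{\kappa(x)\,U(g(x),g(x'))},
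\]
where $\kappa(x)$ makes the entries of $r_x$ sum to one. With $t_x:=\lambda(x)\kappa(x)^{2d}/u(g(x))$, \eqref{eq:moment} says that the tensor
\[
T:=\sum_{x\in g^{-1}(a)}t_x\,r_x^{\otimes2d}
\]
does not depend on $a$. Within one fiber, the $r_x$ are linearly independent, because $W_{aa}$ is invertible.

Such a decomposition is unique (a simple case of~\cite{Kruskal}). Indeed, contracting $T$ in all but two indices yields exactly the span of the matrices $r_xr_x^{\mathsf T}$, $x\in g^{-1}(a)$. The only matrices of rank one in this span are multiples of its generators. So $T$ determines the set $\cZ:=\{r_x:x\in g^{-1}(a)\}$ and the coefficient $u'(r_x):=t_x$ of each of its elements.

With $h(x):=r_x$, the map $(g,h)$ is bijective and \eqref{eq:productl} holds. The function $r_x(x')/\kappa(x')$ is symmetric in $(x,x')$ and depends on $x$ only via $h(x)$. It thus has the form $U'(h(x),h(x'))$, which gives~\eqref{eq:productW}. Conversely, substituting \eqref{eq:product} into \eqref{eq:M} gives Theorem~\ref{thm:one}(c).\qed

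\subsection{Proof of Proposition~\ref{prop:uc}}\label{sec:pfuc}

All fields below are $(\lambda,W)$-fields. Put $H_{\alpha,n}:=\{v:\alpha\cdot v\ge n\}$. The first lemma is the usual reflection positivity through sites.

\begin{lem}\label{lem:rp}
For every root $\alpha$ there is a stationary field $\nu_\alpha$ with the following property. If $n\in\Z$, and the local functions $F$ and $G$ are supported in $\{\alpha\cdot v\le n\}$ and $H_{\alpha,n}$, respectively, then
\begin{equation}\label{eq:rp}
\nu_\alpha(FG)^2\le\nu_\alpha(F\cdot\theta_{\alpha,n}F)\,\|G\|_\infty^2 .
\end{equation}
A single field $\nu_0$ serves for all roots $\pm e_i$.
\end{lem}

\begin{IEEEproof}
Let $\Gamma:=\Z\alpha+(\alpha^\perp\cap\Z^d)$. This lattice has full rank, and it equals $\Z^d$ if $\alpha=\pm e_i$. For large $N$, consider the field on the finite graph $\Z^d/2N\Gamma$. There $\alpha\cdot v$ is defined modulo $2\ell$, where $\ell:=N\alpha\cdot\alpha$. By~\eqref{eq:theta}, $\theta:=\theta_{\alpha,n}$ induces a reflection of this graph with $\cV_0=\{\alpha\cdot v\equiv n\bmod\ell\}$.

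Given $X_{\cV_0}$, the two sides are independent and their laws are mirror images. Let a bar denote conditional expectation given $X_{\cV_0}$. For large $N$, the functions $F$ and $G$ are supported on opposite closed sides, so
\[
\mathbb{E}[FG]=\mathbb{E}[\bar F\bar G],\qquad \mathbb{E}[F\cdot\theta F]=\mathbb{E}[\bar F^2].
\]
The Cauchy--Schwarz inequality gives~\eqref{eq:rp} on the finite graph. Extend these fields periodically to $\Z^d$, and let $\nu_\alpha$ be a subsequential weak limit. Stationarity, \eqref{eq:spec}, and~\eqref{eq:rp} pass to the limit.
\end{IEEEproof}

When phases coexist, the fields $\nu_\alpha$ for different roots may differ. The next lemma lets us move between them.

\begin{lem}\label{lem:avg}
Let $\mu$ and $\nu$ be fields, and let $L,r\ge1$. For $v\in L\Z^d$, let $F_v$ be supported in $v+\Lambda_r$ with $|F_v|\le1$. Suppose that, under $\mu$, each $F_v$ has conditional mean zero given any finite collection of the $F_w$ with $w$ lexicographically larger than $v$. Then, with $I_n:=L\Z^d\cap\Lambda_n$,
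\[
\lim_{n\to\infty}\frac1{|I_n|}\sum_{v\in I_n}\nu(F_v)=0 .
\]
\end{lem}

\begin{IEEEproof}
Fix $\eta>0$, and let $A_n$ be the event $|\sum_{v\in I_n}F_v|\ge\eta|I_n|$. In decreasing lexicographic order, the summands are martingale differences under $\mu$. The Azuma--Hoeffding inequality gives $\mu(A_n)\le2\exp(-\eta^2|I_n|/2)$.

The event $A_n$ depends only on $\Lambda:=\Lambda_{n+r}$, which has $O(n^{d-1})$ outgoing edges. Since $W$ is positive, changing the boundary condition changes $p_\Lambda$ by a factor of at most $\exp(O(n^{d-1}))$. Hence $\nu(A_n)\le\exp(O(n^{d-1}))\mu(A_n)$. This tends to zero, because $|I_n|$ is of order $n^d$. As $\eta$ is arbitrary and $|F_v|\le1$, the claim follows.
\end{IEEEproof}

We now prove the proposition. Write $F\perp_\nu K$ if $\nu(FG)=0$ for all local $G$ supported in $K$. To verify $F\perp_\nu A\cup H$, it suffices to test products $GG'$ with $G$ supported in $A\setminus H$ and $G'$ supported in $H$.

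\emph{Step 1: If $K\supseteq K_m$ and $F\perp_\mu K$ for one stationary field $\mu$, then $F\perp_\nu K$ for every stationary field $\nu$.}

Let $G$ be local and supported in $K$. We may assume that $|FG|\le1$ and that $FG$ is supported in $\Lambda_r$. Put $L:=m+r$, and let $F_v$ be the translate of $FG$ by $v\in L\Z^d$. If $w\in L\Z^d$ is lexicographically larger than $0$, then some coordinate of $w$ is at least $L$, so $F_w$ is supported in $K_m$. Any function $G'$ of finitely many such $F_w$ thus satisfies $\mu(FGG')=0$. By stationarity of $\mu$, the hypothesis of Lemma~\ref{lem:avg} holds at every $v$. Since $\nu(F_v)=\nu(FG)$ for all $v$, we get $\nu(FG)=0$.

For sets $K\supseteq K_m$ we may therefore write $F\perp K$.

\emph{Step 2: Suppose that $F\perp K$, where $K$ contains $K_m$ and a half-space $H_{\beta,c}$. If $\alpha$ is a root with $\alpha\cdot\beta>0$, then $F\perp K\cup H_{\alpha,n_0}$ for $n_0:=R\|\alpha\|_1+1$.}

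We work with $\nu:=\nu_\alpha$ and write $\theta_n:=\theta_{\alpha,n}$ and $H_n:=H_{\alpha,n}$. Fix a finite set $A\subseteq K$. By~\eqref{eq:theta} and $\alpha\cdot\beta>0$, we have $\beta\cdot\theta_nv\to\infty$ as $n\to\infty$, for every $v$. So for large $n$, the set $A\cup\Lambda_R$ misses $H_n$ and its image under $\theta_n$ lies in $K$. If $G$ is supported in $A$, then $G\cdot\theta_n(FG)$ is supported in $K$, and hence
\begin{equation}\label{eq:null}
\nu\big(FG\cdot\theta_n(FG)\big)=0 .
\end{equation}
Applying \eqref{eq:rp} to $FG$ gives $F\perp_\nu A\cup H_n$ for large $n$.

We now move the mirror inwards. Suppose that $F\perp_\nu A\cup H_{n+1}$ with $n\ge n_0$, and let $G$ be supported in $A\setminus H_n$. Then $FG$ is supported in $\{\alpha\cdot v<n\}$, so $\theta_n(FG)$ is supported in $H_{n+1}$. Thus \eqref{eq:null} holds again, and \eqref{eq:rp} gives $F\perp_\nu A\cup H_n$. By downward induction, $F\perp_\nu A\cup H_{n_0}$. Since $n_0$ does not depend on $A$, we get $F\perp_\nu K\cup H_{n_0}$, and Step~1 applies.

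\emph{Step 3: Surrounding the box.}

Start from $K=K_m$, which contains $H_{e_i,m}$ for all $i$. For each $i$, choose $j\ne i$; this is where $d\ge2$ is used. Apply Step~2 successively with
\[
(\alpha,\beta)=(e_i,e_i),\quad(e_j-e_i,e_j),\quad(-e_i,e_j-e_i).
\]
This adds $\{v_i>R\}$, then a diagonal half-space, and then $\{v_i<-R\}$ to $K$. In the end, $F\perp\Z^d\setminus\Lambda_R$. So the conditional mean of $F$ given the outside of $\Lambda_R$ vanishes almost surely. Every boundary condition has positive probability, which completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:block}}\label{sec:pfblock}

The blocks $sv+\Lambda_\rho$ are disjoint, so every finite pattern of $Y$ has positive probability. The block of $v$ lies inside $\Lambda_R$ if $v\in\Lambda_k$, and outside $\Lambda_R$ otherwise. Equation~\eqref{eq:block} says that the conditional distribution of $Y_0$ given $Y_{\Lambda_k^\circ}$ under $p_{\Lambda_R}(\cdot|\xi)$ does not depend on $\xi$. This then holds at every translate by $s\Z^d$, and sufficiency follows from the tower property.

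For necessity, let $\mu$ be the law of $X$, and let $\nu:=\nu_0$ from Lemma~\ref{lem:rp}. Fix $a\in\cY$ and a pattern $y$ on $\Lambda_k^\circ$. For $c\in[0,1]$, put
\[
F^c:=\big(\ind[Y_0=a]-c\big)\,\ind[Y_{\Lambda_k^\circ}=y].
\]
Let $c_*:=\nu(Y_0=a|Y_{\Lambda_k^\circ}=y)$ and $F:=F^{c_*}$. We first show that
\begin{equation}\label{eq:FY}
\nu(FG)=0\quad\text{for every local function $G$ of }Y_{\setminus0}.
\end{equation}
Let $G$ depend only on $Y_{\Lambda_j^\circ}$, where $j\ge k$ and $|G|\le1$. For $w\in(j+1)\Z^d$, put $c_w:=\mu(Y_w=a|Y_{w+\Lambda_k^\circ}=y)$, and let $F_{sw}$ be the translate of $F^{c_w}G$ by $sw$. By assumption, $F_{sw}$ has conditional mean zero under $\mu$ given $Y_{\setminus w}$. All the other $F_{sw'}$ are functions of $Y_{\setminus w}$. Lemma~\ref{lem:avg} thus gives $\nu(F^{\bar c_n}G)\to0$, where $\bar c_n$ is the average of $c_w$ over $sw\in I_n$. The choice $G=1$, with the same $j$, shows that $\bar c_n\to c_*$. This proves~\eqref{eq:FY}.

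Next, we pass from functions of $Y$ to functions of $X$. Put $m:=s(k+1)>R$ and $\theta_i:=\theta_{e_i,m}$. By the symmetry of $f$, the reflection $\theta_i$ maps $Y_v$ to $Y_{v'}$, where $v'$ is $v$ with $v_i$ replaced by $2(k+1)-v_i$. Define
\[
P_d:=F,\qquad P_{i-1}:=P_i\cdot\theta_iP_i\quad(i=d,\dots,1),
\]
and $J_i:=\{v:v_l\ge m\text{ for some }l\le i\}$. We claim that $P_i\perp_\nu J_i$ for $i=0,\dots,d$.

The function $P_0$ is the product of $F$ and $2^d-1$ mirror images of $F$, all of which are functions of $Y_{\setminus0}$. So $\nu(P_0)=0$ by~\eqref{eq:FY}, which is the claim for $J_0=\emptyset$. Assume the claim for $i-1$, and let $G$ be local and supported in $J_{i-1}\cap\{v_i<m\}$. Since $J_{i-1}$ is invariant under $\theta_i$,
\[
\nu\big(P_iG\cdot\theta_i(P_iG)\big)=\nu(P_{i-1}\cdot G\cdot\theta_iG)=0 .
\]
The function $P_iG$ is supported in $\{v_i<m\}$, because $P_i$ involves only reflections in other coordinates. Hence \eqref{eq:rp} gives the claim for $i$.

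For $i=d$ we obtain $F\perp_\nu K_m$. By Proposition~\ref{prop:uc}, $F$ has mean zero under every $p_{\Lambda_R}(\cdot|\xi)$. That is,
\[
\Prob(Y_0=a|Y_{\Lambda_k^\circ}=y,X_{\partial\Lambda_R}=\xi)=c_*
\]
for all $\xi$. As $a$ and $y$ were arbitrary, \eqref{eq:block} follows.\qed

\subsection{Proof of Theorem~\ref{thm:undec}}

Let $\cY$ be a finite set of Wang tiles, i.e., unit squares with labeled sides. One label is \emph{white}, and sides with other labels are \emph{colored}. We assume that $\cY$ contains the \emph{blank} tile, whose sides are all white. In a configuration of tiles, an edge of $\Z^2$ is a \emph{bond} if the two sides meeting across it are colored and have the same label. A \emph{closed pattern} is a placement of non-blank tiles on a finite non-empty set $C$, such that $C$ is connected by bonds and every colored side belongs to a bond within $C$.

Let $\cX:=\cY\times\{\pm1\}^4$, with one sign for each side, and let $g$ forget the signs. For a non-blank tile, let $\lambda$ be $1+\varepsilon\sigma$, where $\sigma$ is the product of the signs on its colored sides. For a bond, let the edge potential be $1+\varepsilon\sigma'$, where $\sigma'$ is the product of the two signs meeting across it. All other potentials equal one. This model is $\varepsilon$-weak.

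Fix tiles $y$ on a box $\Lambda$. Multiply the potentials of all sites and edges within $\Lambda$, and average over the signs. A term in the expansion of the product selects a set of sites and a set of bonds. It survives iff every selected bond has both ends selected, and every colored side of a selected site lies in a selected bond. The average is therefore
\begin{equation}\label{eq:poly}
\prod_{C}\big(1+\varepsilon^{n(C)}\big),
\end{equation}
where $C$ runs over the closed patterns in $y$, and $n(C)$ counts the sites and bonds of $C$.

We claim that $Y$ has order $k$ iff no closed pattern has $\ell^1$-diameter greater than $k$. Suppose that none has. With free boundary conditions on a large box, the probability of $y$ is proportional to~\eqref{eq:poly}. So the conditional distribution of $Y_v$ given the other tiles is a fixed function of $Y_{v+B_k^\circ}$. These laws converge to the unique field as the box grows, and the property passes to the limit.

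Conversely, let a closed pattern $C$ contain sites $v$ and $w$ at distance greater than $k$. Take a box $\Lambda\supseteq v+B_k$ that contains $C$ in its interior. If $y$ is blank on the outer layer of $\Lambda$, then all edges leaving $\Lambda$ have potential one. For such $y$, the probability $\Prob(Y_\Lambda=y)$ is a constant multiple of~\eqref{eq:poly}. Place $C$ on a blank background. Replacing the tile at $v$, at $w$, or at both by a blank leaves no closed pattern. So the odds of the tile at $v$ against a blank are $1+\varepsilon^{n(C)}$ if the tile at $w$ is present, and $1$ if it is blank. Thus $Y$ does not have order $k$, and the claim is proved.

For the first assertion, take the blank tile and $k+2$ tiles that form a horizontal rod, with a different color at each joint and all outer sides white. The closed patterns are the translates of this rod, and they have diameter $k+1$.

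For the second assertion, we use Kari's theorem~\cite{Kari}: given a tile set with a blank tile, it is undecidable whether there is a tiling of $\Z^2$ with matching sides and a finite, non-zero number of non-blank tiles. Such a tiling exists iff a closed pattern exists. Closed patterns of diameter at most one can be found by a finite search. By the claim, a larger one exists iff $Y$ does not have order one. An algorithm for order one would thus contradict Kari's theorem.\qed

\end{document}
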